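# Anytime Smooth Calibration and Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartline, Wu and Yang (2025) post-process a sequence of predictions with distance to calibration $\epsilon$, without observing the states, into one with Calibration Decision Loss (CDL) $O(\sqrt\epsilon)$. They prove a matching lower bound for both CDL and Expected Calibration Error (ECE). We show that their hard instance cannot be produced by an online predictor with worst-case guarantee $\epsilon$. For such predictors, the optimal CDL from post-processing is $\tilde\Theta(\epsilon^{3/4})$. ECE is polynomially harder, with a lower bound of $\Omega(\epsilon^{3/5})$. More generally, suppose every time interval $I$ contributes at most $\epsilon(|I|/T)^\alpha$ smooth calibration error, where $0\le\alpha\le1/2$. The optimal CDL is then $\epsilon^{(3-2\alpha)/(4-4\alpha)}$, up to logarithmic factors and an additive $T^{-1/2}$. The case $\alpha=1/2$ answers the open question of Hartline, Wu and Yang for CDL: smooth calibration on all intervals makes post-processing as good as optimizing CDL directly, up to logarithmic factors.

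## 1 Introduction

A forecaster announces the chance of rain on each of $T$ days. The forecasts have small *distance to calibration* (DTC) if small changes to them would make each announced value equal to the frequency of rain on its days. This does not protect a decision maker, whose action jumps at a threshold. The worst loss of a decision maker who trusts the forecasts is measured by CDL (Hu and Wu, 2024), which is at most twice ECE.

Hartline, Wu and Yang (2025), henceforth HWY, study a post-processing algorithm that sees the forecasts but never the weather. Adding noise turns DTC $\epsilon$ into ECE and CDL $O(\sqrt\epsilon+T^{-1/3})$, and they show that $\sqrt\epsilon$ is necessary. The optimal online DTC is $\Theta(T^{-1/2})$, so this route gives CDL $T^{-1/4}$, whereas direct optimization gives $\tilde O(T^{-1/2})$. They ask whether some further property of the predictor closes the gap.

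Their lower bound constrains the forecasts only at the end. It uses the following sequence.

| Days | Prediction | Frequency of rain |
|---|---|---|
| first half | $\frac12-\sqrt\epsilon$ | $\frac12-\frac12\sqrt\epsilon+\epsilon$ |
| second half | $\frac12+\sqrt\epsilon$ | $\frac12+\frac12\sqrt\epsilon-\epsilon$ |

Halfway through, the error is of order $\sqrt\epsilon$, and the later weather happens to cancel it. A predictor with a worst-case guarantee cannot count on this. It must have error $O(\epsilon)$ at all times (Proposition 2.2). So the theorem of HWY, although tight for its promise, leaves open what can be obtained from an online predictor.

We determine the answer for CDL, and show that the answer for ECE is different. The table gives the rates for $\epsilon\ge C/\sqrt T$, where $C$ is an absolute constant.

| Input | CDL | ECE |
|---|---|---|
| error $\epsilon$ at the end only (HWY) | $\Theta(\epsilon^{1/2})$ | $\Theta(\epsilon^{1/2})$ |
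| any online predictor with worst-case error $\epsilon$ | $\tilde\Theta(\epsilon^{3/4})$ | $\Omega(\epsilon^{3/5})$ |
| error $\epsilon\sqrt{\ell/T}$ on every interval of length $\ell$ | $\tilde\Theta(\epsilon)$ | $\Omega(\epsilon^{2/3})$ |

For an optimal DTC predictor, the second row improves $T^{-1/4}$ to $\tilde O(T^{-3/8})$, and no black-box post-processing has a better exponent. The condition in the third row is achievable online with $\epsilon=\tilde O(T^{-1/2})$. It yields the optimal exponent for CDL, but it cannot yield the optimal exponent for ECE.

Our general upper bound uses the minimax theorem, and we do not claim an efficient implementation. For decision makers with two actions, we also give a simple explicit algorithm.

### 1.1 Related Work

**Post-Processing.** Rounding or perturbing smoothly calibrated predictions goes back to Kakade and Foster (2008); see also Błasiok and Nakkiran (2024). HWY is the closest work, and we use its online model. Gopalan, Stavropoulos, Talwar and Tankala (2026) extend its batch guarantee, with tight examples at the square-root rate. Bairaktari, Hu, Nguyen and Ullman (2026) simplify the square-root lower bound. They also give a measure that controls swap regret linearly, defined through the CDL of the rounded predictions. Our hypothesis involves only smooth calibration error. In online recalibration (Hu, Tian and Yang, 2026), the algorithm observes the states.

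**Online Calibration.** DTC $O(T^{-1/2})$ is achievable (Qiao and Zheng, 2024), even deterministically on every sequence (Arunachaleswaran, Collina, Roth and Shi, 2025). Ji and Gu (2026) prove that this is optimal. The optimal CDL is $\tilde\Theta(T^{-1/2})$ (Hu and Wu, 2024). ECE $O(T^{-1/3-c})$ is achievable for some $c>0$ (Dagan et al., 2025).

**Techniques.** We borrow the minimax approach from Hart (2022), mixing across a sign change from Foster (1999), and perturbed leaders from Kalai and Vempala (2005). The reduction of CDL to thresholds follows Kleinberg et al. (2023) and Hu and Wu (2024). Early stopping comes from Qiao and Valiant (2021) and Qiao and Zheng (2024). Our multiscale estimate follows the standard dyadic treatment of Young integrals and martingale variation. The main new step is to find three predictions whose mixture stays safe as a posterior changes, and to bound how often they must be replaced.

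## 2 Preliminaries

**Mathematical Notation.** Assume $T\ge2$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Tildes on asymptotic notation hide powers of $\log T$. The states are $\theta_t\in\{0,1\}$, the inputs are $q_t\in[0,1]$, and the outputs are $p_t\in[0,1]$. Set $z_t=\theta_t-q_t$.

### 2.1 Calibration Errors

Let $\hat p_t$ be the average state over the rounds with output $p_t$. Then
$$\mathrm{ECE}=\frac1T\sum_t|p_t-\hat p_t|,\qquad \mathrm{CDL}=\sup_S\frac1T\sum_t\big(S(\hat p_t,\theta_t)-S(p_t,\theta_t)\big),$$
where $S$ ranges over proper scoring rules with values in $[0,1]$. For an interval $I\subseteq[T]$, define
$$\mathrm{smCal}_I=\sup_\varphi\frac1T\Big|\sum_{t\in I}\varphi(q_t)z_t\Big|,$$
where $\varphi:[0,1]\to[-1,1]$ ranges over 1-Lipschitz functions. The only fact we need about DTC is that $\frac12\mathrm{smCal}_{[T]}\le \mathrm{DTC}\le2\,\mathrm{smCal}_{[T]}$ (Błasiok, Gopalan, Hu and Nakkiran, 2023, Theorem 7.3).

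### 2.2 Online Predictors and Post-Processing

An *online predictor* chooses $q_t$ from the earlier states, and an adversary simultaneously chooses $\theta_t$.

A *post-processing algorithm* chooses $p_t$ from $q_1,\dots,q_t$ and its own randomness. It knows $T$ and the parameters of the promise, and it never sees a state. Its adversary chooses $(q_t,\theta_t)$ knowing the earlier outputs but not $p_t$.

**Definition 2.1.** A sequence $(\boldsymbol q,\boldsymbol\theta)$ is *$(\epsilon,\alpha)$-calibrated* if $\mathrm{smCal}_I\le\epsilon(|I|/T)^\alpha$ for every nonempty interval $I$.

Up to constants, the case $\alpha=0$ describes exactly what predictors with a worst-case guarantee $\epsilon\ge C/\sqrt T$ can produce.

**Proposition 2.2.**

1. Suppose an online predictor has $\mathrm{smCal}_{[T]}\le\epsilon$ with probability at least $1-\beta$ against every adaptive adversary. Then its transcript is $(4\epsilon,0)$-calibrated with probability at least $1-\beta$.
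2. Every $(\epsilon,0)$-calibrated sequence is a transcript of a deterministic online predictor that has $\mathrm{smCal}_{[T]}\le\epsilon+O(T^{-1/2})$ on every state sequence.
3. Some online predictor is $(O(\sqrt{\log T/T}),1/2)$-calibrated with probability at least $1-1/T$ against every adversary.

From now on $\epsilon\in(0,1)$, $\alpha\in[0,1/2]$, and
$$\gamma=\frac{3-2\alpha}{4-4\alpha},\qquad h=\epsilon^{1/(4-4\alpha)},\qquad\text{so that}\qquad h\sqrt\epsilon=\epsilon h^{2\alpha-1}=\epsilon^\gamma.\tag{1}$$

## 3 Post-Processing for Online Predictors

**Theorem 3.1.** There is a post-processing algorithm such that, against every adversary,
$$\mathbf E[\mathrm{CDL}]\lesssim(\epsilon^\gamma+T^{-1/2})\log^7T+\Pr[(\boldsymbol q,\boldsymbol\theta)\text{ is not }(\epsilon,\alpha)\text{-calibrated}].$$

### 3.1 Decision Makers with Two Actions

A simple algorithm explains the exponent $3/4$. Let $\alpha=0$, so that $h=\epsilon^{1/4}$, and let $W=2\epsilon T/h$.

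- **Input:** $q_1,\dots,q_t$. Draw $U$ uniformly from $[-1,1]$.
- **Output:** $q_t+\sqrt\epsilon\,U$ with probability $h$, and $(q_1+\dots+q_t+WU)/t$ otherwise, clipped to $[0,1]$.

**Proposition 3.2.** Fix an $(\epsilon,0)$-calibrated sequence and a threshold $\mu\in[0,1)$, and let $y_t=\Pr[p_t>\mu]$. The regrets to the two fixed actions, $\frac1T\sum_t(1-y_t)(\theta_t-\mu)$ and $\frac1T\sum_ty_t(\mu-\theta_t)$, are both at most $6\epsilon^{3/4}$.

The running average suffers only when it keeps crossing $\mu$. In that case the predictions are informative, and the noisy branch earns a surplus that pays for the crossings. The noisy branch has error $\sqrt\epsilon$, but it is needed only with probability $h$.

CDL requires a guarantee conditional on each output value. The rest of this section provides it.

### 3.2 Reduction to a Game

By increasing $\epsilon$, assume $\epsilon^\gamma\ge T^{-1/2}$. Let
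$$\rho=1/\lceil\epsilon^{-\gamma}\rceil,\qquad P=\{0,\rho,2\rho,\dots,1\},\qquad L=\log(2/\epsilon)\lesssim\log T.$$
The algorithm draws $p_t$, with fresh randomness, from a distribution $K_t$ on $P$ determined by $q_1,\dots,q_t$. Define
$$B_p=\sum_tK_t(p)(\theta_t-p),\qquad N_p=\sum_tK_t(p),\qquad \Phi=\max_{\mu\in P}\frac1T\sum_{p\in P}\Big(|B_p|-\tfrac12|p-\mu|N_p\Big)_+ .$$

**Lemma 3.3.** Against every adversary, $\mathbf E[\mathrm{CDL}]\le2\,\mathbf E[\Phi]+O\big(\rho+L^2/(\rho T)\big)$.

Since $\Phi\le1$, it suffices to ensure $\Phi\lesssim\rho L^7$ on every $(\epsilon,\alpha)$-calibrated sequence. Round each $q_t$ down to a multiple of $\epsilon$. This changes $\varphi(q_t)z_t$ by at most $2\epsilon$. So we need only handle the finitely many rounded sequences that are $(3\epsilon,\alpha)$-calibrated.

Consider an opponent who picks such a sequence, a threshold $\mu\in P$, and signs $\lambda\in\{-1,0,1\}^P$ with $\lambda(0)\ge0\ge\lambda(1)$. The opponent receives
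$$\frac1T\sum_t\sum_pK_t(p)\Big(\lambda(p)(\theta_t-p)-\tfrac12|\lambda(p)||p-\mu|\Big).\tag{2}$$
Because $B_0\ge0\ge B_1$, the maximum of (2) over $(\mu,\lambda)$ is $\Phi$. The algorithm's strategies form a finite product of simplices, on which (2) is linear. By the minimax theorem, it suffices to reply to each *known prior* on $(\boldsymbol q,\boldsymbol\theta,\mu,\lambda)$ with expected payoff $O(\rho L^7)$.

### 3.3 Replying to a Prior

Fix a prior, and write $\mathbf E_t$ for expectation given $q_1,\dots,q_t$. With $R=100$, define the martingales
$$\begin{aligned}
x_t(p)&=\mathbf E_t[\lambda(p)]+\rho\,(\mathbb I[p=0]-\mathbb I[p=1]), &\qquad s_t(p)&=\tfrac12\mathbf E_t\big[|\lambda(p)||p-\mu|\big]+2R\rho,\\
\nu_t(p)&=\mathbf E_t|\lambda(p)|+\rho\,\mathbb I[p\in\{0,1\}], & \omega_t(p)&=\mathbf E_t\big[1/(|p-\mu|+\rho)\big].
\end{aligned}$$
Note that $|x_t|\le\nu_t\le2$. Let $\ell_t(p)=x_t(p)(q_t-p)-s_t(p)$. The boundary terms in $x_t$ only increase $\ell_t$, so the expectation of (2) is at most
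$$2R\rho+\mathbf E\Big[\frac1T\sum_{t,p}K_t(p)\ell_t(p)\Big]+\mathbf E\Big[\frac1T\sum_{t,p}\lambda(p)K_t(p)z_t\Big].\tag{3}$$
The algorithm can observe $\ell_t$. It controls the last term by keeping $K_t$ stable.

**The tree.** Build a binary tree of intervals with root $[0,1]$. Split each node $[a,b]$ of width $d>\rho$ at a point of $P$ in its closed middle third that minimizes $\mathbf E[\omega_T(p)]$. The depth is $O(L)$. The *labels* of a node are its endpoints and its split point, if it has one.

**Lemma 3.4.** At every time $t$, there is a node $v=[a,b]$ of width $d$ with a label $m$ such that
$$x_t(a)\ge\frac{s_t(a)}{3Rd},\qquad -x_t(b)\ge\frac{s_t(b)}{3Rd},\qquad |x_t(m)|\le\frac{s_t(m)}{Rd}.$$

**Episodes.** The first episode starts in round 1. At the start $t_0$ of an episode, apply Lemma 3.4 and put $(r_1,r_2,r_3)=(a,b,m)$. These are three separate indices even if $m$ is an endpoint. Round $x_{t_0}(a)$, $-x_{t_0}(b)$ and $s_{t_0}(m)/(Rd)$ down to integer powers of two, called $u_1,u_2,u_3$. They lie in $[\rho/3,3/\rho]$, and $u:=\min_ju_j\le2$.

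Call $(v,m,u_1,u_2,u_3)$ the *type* of the episode. Each type defines a martingale $V_t=(X_t,Y_t)\in\mathbb R^6$ by
$$X_{t,j}=x_t(r_j)/u_j,\qquad Y_{t,j}=s_t(r_j)/(Rd\,u_j).$$
The next episode starts in the first round with $\|V_t-V_{t_0}\|_\infty>1/2$. Thus, in every round of an episode,
$$X_{t,1},\,-X_{t,2},\,Y_{t,3}\in[\tfrac12,\tfrac52],\qquad|X_{t,3}|\le\tfrac52,\qquad\|V_t\|_\infty\le7.\tag{4}$$

**Lazy copies.** Let $\delta_0$ be the largest power of two that is at most $h/4000$. For each $\delta\in\{1/2,1/4,\dots,\delta_0\}$, keep a copy $V^\delta=(X^\delta,Y^\delta)$. Set it to $V_t$ at the start of each episode. Within the episode, reset it to $V_t$ whenever $\|V_t-V^\delta\|_\infty>\delta$. For $\delta<1/2$, a *$\delta$-event* is such a reset. A *$1/2$-event* is the start of an episode.

**The output.** For $w\in[1/5,12]^2\times\{1\}$, let $D(w)$ put probability $D_j(w)=w_j/(u_jZ(w))$ on $r_j$, where
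$$Z(w)=\sum_jw_j/u_j\in[1/(5u),\,25/u].$$
We use three weight vectors, all in this range by (4):
$$w^0(X)=\Big(\frac{3-X_3}{X_1},\,-\frac3{X_2},\,1\Big),\qquad w^+=(12,1,1),\qquad w^-=(1,12,1).$$
Let $\psi(q)$ be $(q-a)/\sqrt\epsilon$ clipped to $[0,1]$. The reply in round $t$ is as follows.

- **Input:** $q_t$. Update the posterior, the episode and the lazy copies.
- **Output:** $K_t=(1-h)\,D(w^0(X^{\delta_0}))+h\big[(1-\psi(q_t))\,D(w^+)+\psi(q_t)\,D(w^-)\big]$.

As in Section 3.1, the part of weight $h$ earns a surplus. Here it pays for the lag of the lazy copy.

**Lemma 3.5.** In every round, $\sum_pK_t(p)\ell_t(p)\lesssim\rho$.

The unobserved term is charged to events.

**Lemma 3.6.** An episode $I$ that contains $n_\delta$ $\delta$-events for each $\delta$ satisfies
$$\frac1T\Big|\sum_{t\in I}\sum_p\lambda(p)K_t(p)z_t\Big|\lesssim\rho\,u\Big(\sum_j\frac{|\lambda(r_j)|}{u_j}\Big)\Big(L+\sum_{\delta<1/2}\delta^2n_\delta\Big).$$

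The key estimate says that the total charge is polylogarithmic, although the tree has about $1/\rho$ nodes. Write $\kappa_t=\sum_j\nu_t(r_j)/u_j$. Here $u$, $u_j$ and $r_j$ refer to the episode containing $t$.

**Lemma 3.7.** For every $\delta$, $\ A_\delta:=\delta^2\,\mathbf E\big[\sum_{\delta\text{-events }t}u\kappa_t\big]\lesssim L^6$.

*Proof of Theorem 3.1.* Sum Lemma 3.6 over episodes. Whether round $t$ is a $\delta$-event, and the type of its episode, are determined by $q_1,\dots,q_t$. Also $\mathbf E_t|\lambda(p)|\le\nu_t(p)$. So the last term of (3) is
$$\lesssim\rho\Big(LA_{1/2}+\sum_{\delta<1/2}A_\delta\Big)\lesssim\rho L^7.$$
By Lemma 3.5, the other terms are at most $O(\rho)$. The minimax theorem and Lemma 3.3 finish the proof. ∎

## 4 Lower Bounds for Online Predictors

**Theorem 4.1.** Suppose $\epsilon^\gamma\ge20/\sqrt T$. For every post-processing algorithm, there is a fixed $(\epsilon,\alpha)$-calibrated sequence on which $\mathbf E[\mathrm{CDL}]\ge\epsilon^\gamma/96$. The bound holds even for the regret of one two-action decision maker to the best fixed action.

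In this instance, the predictions in each block of time repeat the frequency of the preceding block. Their errors telescope, yet they reveal nothing about the current block. The theorem also shows that Proposition 3.2 is tight up to a constant.

**Theorem 4.2.** Suppose $\epsilon^\gamma\ge20/\sqrt T$. For every post-processing algorithm, there is a fixed $(\epsilon,\alpha)$-calibrated sequence on which $\mathbf E[\mathrm{ECE}]\gtrsim\epsilon^{(3-2\alpha)/(5-4\alpha)}$.

Here the predictions follow a random walk, and a hidden bias alternates with its parity. Outputs that track the walk inherit the bias. Outputs that do not track it are miscalibrated.

Combining the three theorems with Proposition 2.2 gives the following.

**Corollary 4.3.** Let $\epsilon\ge C/\sqrt T$ for a sufficiently large constant $C$.

1. One post-processing algorithm achieves expected CDL $\tilde O(\epsilon^{3/4})+O(\beta)$ for every online predictor that guarantees $\mathrm{DTC}\le\epsilon$ with probability $1-\beta$.
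2. For every post-processing algorithm, some deterministic predictor with worst-case $\mathrm{DTC}\le\epsilon$ and some state sequence force expected CDL $\Omega(\epsilon^{3/4})$. The same statement holds for ECE with $\Omega(\epsilon^{3/5})$.
3. Post-processing any predictor as in Proposition 2.2(3) gives expected CDL $\tilde O(T^{-1/2})$.

## 5 Discussion

HWY expected post-processing to be easier for CDL than for ECE, and found the same rate for both. The separation appears once the input comes from a predictor with a worst-case guarantee. It persists at $\alpha=1/2$ and $\epsilon\asymp T^{-1/2}$. There post-processing is optimal for CDL up to logarithms, while its ECE is $\Omega(T^{-1/3})$, which is polynomially above the direct rate.

Two questions remain. We do not determine the ECE exponent, which for $\alpha=0$ lies in $[1/2,3/5]$. We also do not know whether Theorem 3.1 can be achieved in polynomial time.

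## A Missing Proof in Section 2

### A.1 Proof of Proposition 2.2

(1) Modify any adversary as follows. At the first $t$ with $\mathrm{smCal}_{[t]}>2\epsilon$, switch to state 1 for all later rounds if $\sum_{i\le t}z_i\ge0$, and to state 0 otherwise. Let $G=\frac1T\sum_{i>t}|z_i|$. The constant test gives $\mathrm{smCal}_{[T]}\ge G$. The triangle inequality gives $\mathrm{smCal}_{[T]}>2\epsilon-G$. Hence $\mathrm{smCal}_{[T]}>\epsilon$, so such a $t$ exists with probability at most $\beta$. Every interval is a difference of two prefixes, which proves the claim. An adversary can simulate the post-processing algorithm, so this also covers states that depend on earlier outputs.

(2) Predict the given $\boldsymbol q$ as long as the states agree with the given $\boldsymbol\theta$. After the first disagreement, run the predictor of Arunachaleswaran et al. on the remaining rounds. Its unnormalized distance to calibration is at most $2\sqrt T+1$. The rounds before, at and after the disagreement contribute at most $\epsilon$, $1/T$ and $O(T^{-1/2})$.

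(3) Restrict predictions to multiples of $1/T$. The game is finite, so by the minimax theorem we may assume that the adversary's mixed strategy is known. Predict the rounded conditional mean of $\theta_t$. By Azuma's inequality and a union bound, with probability at least $1-1/T$,
$$\Big|\sum_{t\in I}\mathbb I[q_t\ge y]z_t\Big|\lesssim\sqrt{|I|\log T}$$
for all intervals $I$ and all $y\in[0,1]$. Now use $\varphi(q)=\varphi(0)+\int_0^1\varphi'(y)\,\mathbb I[q\ge y]\,dy$. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Proposition 3.2

Let $F$ be the distribution function of $U$. Put $e_t=q_t-\mu$, $G_t=\sum_{i\le t}e_i$ and $A=\sum_t(-e_t)_+$. Then
$$y_t=hF(e_t/\sqrt\epsilon)+(1-h)F(G_t/W).$$

For the first branch, $\sum_t(1-F(e_t/\sqrt\epsilon))e_t\le\sqrt\epsilon T-A/2$. The same sum with the factor $z_t$ in place of $e_t$ is at most $\sqrt\epsilon T$, because the weight is a $(1/\sqrt\epsilon)$-Lipschitz function of $q_t$.

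For the second branch, monotonicity of $F$ gives
$$\sum_t(1-F(G_t/W))e_t\le\int_0^{G_T}(1-F(g/W))\,dg\le W.$$
The sequence $F(G_t/W)$ has total decrease at most $A/(2W)$, so its total variation is at most $1+A/W$. Summation by parts gives
$$\sum_t(1-F(G_t/W))z_t\le\epsilon T(2+A/W)=2\epsilon T+hA/2.$$

Since $\theta_t-\mu=e_t+z_t$, the first regret is at most $2h\sqrt\epsilon+W/T+2\epsilon\le6\epsilon^{3/4}$, with the terms in $A$ cancelling. The second regret is symmetric. ∎

### B.2 Proof of Lemma 3.3

Let $\tilde N_p$ and $\tilde B_p$ be $N_p$ and $B_p$ with $\mathbb I[p_t=p]$ in place of $K_t(p)$. For a proper rule $S$, the function $g(p)=S(p,1)-S(p,0)\in[-1,1]$ is a nondecreasing subgradient of the optimal expected score. Its Stieltjes measure has mass at most 2. The total regret on the rounds with output $p$ is
$$\tilde N_p\int_p^{\hat p}(g(y)-g(p))\,dy\le\int_{[0,1]}\big(|\tilde B_p|-|p-\mu|\tilde N_p\big)_+\,dg(\mu).$$
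Rounding $\mu$ to $P$ and writing $c_{p\mu}=|p-\mu|+\rho$, we get
$$\mathrm{CDL}\le4\rho+\frac2T\max_{\mu\in P}\sum_p\big(|\tilde B_p|-c_{p\mu}\tilde N_p\big)_+.$$

Fix $p,\mu\in P$ and a sign. Put $c=c_{p\mu}$ and $e_t=\pm(\theta_t-p)-c$, so that $|e_t|\le3$. By $e^y\le1+y+y^2$ for $|y|\le1$, the variable
$$\Gamma=\frac c{18}\sum_t\Big(\mathbb I[p_t=p]\,e_t-K_t(p)(e_t+c/2)\Big)$$
satisfies $\mathbf E\exp(\Gamma)\le1$. This uses that $p_t\sim K_t$ given the past and $(q_t,\theta_t)$.

Let $\Gamma^*$ be the maximum of 0 and these $2|P|^2$ variables. Then $\mathbf E\Gamma^*\le\log(1+2|P|^2)\lesssim L$. For all $p$ and $\mu$,
$$|\tilde B_p|-c_{p\mu}\tilde N_p\le|B_p|-\tfrac12c_{p\mu}N_p+18\Gamma^*/c_{p\mu}.$$
Summing positive parts, with $\sum_p1/c_{p\mu}\lesssim L/\rho$, proves the lemma. ∎

### B.3 Proof of Lemma 3.4

Descend from the root while maintaining the first two inequalities. They hold at the root, because $x_t(0)=\mathbf E_t|\lambda(0)|+\rho$ and $s_t(0)\le\frac12\mathbf E_t|\lambda(0)|+2R\rho$, and symmetrically at 1.

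If some label of the current node satisfies the third inequality, stop. This always happens at a leaf, where $d=\rho$ and $s_t\ge2R\rho\ge Rd|x_t|$.

Otherwise all three labels have $|x_t|>s_t/(Rd)>0$. One of the two children then has $x_t>0$ at its left endpoint and $x_t<0$ at its right endpoint. Its width is at least $d/3$, so it satisfies the first two inequalities. ∎

### B.4 Proof of Lemma 3.5

For every allowed $w$,
$$\begin{aligned}Z(w)\sum_jD_j(w)\ell_t(r_j)&=(w\cdot X_t)(q_t-a)+\sum_jw_jX_{t,j}(a-r_j)-Rd\sum_jw_jY_{t,j}\\&\le(w\cdot X_t)(q_t-a).\end{aligned}$$
Indeed, by (4) the middle sum is at most $30d+2.5d$, and the subtracted term is at least $50d$.

We have $w^0(X)\cdot X=0$ identically, so $|w^0(X^{\delta_0})\cdot X_t|\le25\delta_0$. The first part of $K_t$ therefore contributes at most
$$125u\delta_0|q_t-a|\le\frac{hu}{25}|q_t-a|.$$

By (4), $w^+\cdot X_t\ge1$ and $w^-\cdot X_t\le-1$. If $q_t\notin(a,a+\sqrt\epsilon)$, the second part contributes at most $-\frac{hu}{25}|q_t-a|$, so the total is nonpositive. Otherwise both parts contribute at most $O(hu\sqrt\epsilon)=O(\rho)$, by (1). ∎

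### B.5 Proof of Lemma 3.6

Fix $j$, and note that $D_j(w)\le60u/u_j$.

In the second part of $K_t$, the probability of index $j$ is one fixed function of $q_t$ throughout the episode. Its supremum and Lipschitz constant are $O\big((u/u_j)h/\sqrt\epsilon\big)$. By the promise on $I$, its normalized sum against $z_t$ is $O\big((u/u_j)h\sqrt\epsilon\big)=O(\rho u/u_j)$.

For the first part, put $f(X)=D_j(w^0(X))$. Each $\log w^0_i$ is $O(1)$-Lipschitz on the box in (4), so $f$ is $O(u/u_j)$-Lipschitz there. Write
$$f(X^{\delta_0})=f(X^{1/2})+\sum_{\delta<1/2}\big(f(X^\delta)-f(X^{2\delta})\big).$$
The first term is constant on $I$ and contributes $O(\epsilon u/u_j)$.

The term indexed by $\delta$ has magnitude $O(\delta u/u_j)$, since $\|X^\delta-X^{2\delta}\|_\infty\le3\delta$. It is constant on each of $n\le1+n_\delta+n_{2\delta}$ subintervals. Apply the promise with the constant test on each subinterval, and use concavity of $y^\alpha$. Up to a factor $O(u/u_j)$, the contribution is at most
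$$\epsilon\,\delta\,n^{1-\alpha}=\epsilon\,\delta^{2\alpha-1}(\delta^2n)^{1-\alpha}\le\epsilon\,\delta_0^{2\alpha-1}(1+\delta^2n)\lesssim\rho\,(1+\delta^2n).$$
Sum over the $O(L)$ values of $\delta$, using $n_{1/2}=1$. Then multiply by $|\lambda(r_j)|$ and sum over $j$. ∎

### B.6 Proof of Lemma 3.7

For a node $v$ of width $d$, define a nonnegative martingale $M_t(v)$ as a sum over the labels $p$ of $v$. The summand is $d\,\omega_t(p)$ if $0<p<1$, and 1 if $p\in\{0,1\}$.

**Step 1: $\sum_v\mathbf E[M_T(v)]\lesssim L^2$.** The labels 0 and 1 occur in $O(L)$ nodes. Any other $p\in P$ is the split point of exactly one node $v_p$, of width $d_p$. It is also an endpoint of two chains of descendants, whose widths shrink by a factor of at most $2/3$ at each step. So the nodes labelled $p$ have total width at most $5d_p$.

The middle third of $v_p$ contains at least $d_p/(6\rho)$ grid points. By the choice of $p$,
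$$d_p\,\mathbf E[\omega_T(p)]\le6\rho\sum_{p'\in P\cap\operatorname{int}v_p}\mathbf E[\omega_T(p')].$$
Each $p'$ lies in the interior of $O(L)$ nodes, and $\rho\sum_{p'}1/(|p'-\mu|+\rho)\lesssim L$ for every $\mu$. The claim follows.

**Step 2: $u\kappa_t^2\lesssim M_t(v)$ in every round of an episode at $v$.** If $0<r_j<1$, Cauchy–Schwarz and (4) give
$$\nu_t(r_j)^2\le\mathbf E_t\big[|\lambda(r_j)|(|r_j-\mu|+\rho)\big]\,\omega_t(r_j)\le2s_t(r_j)\,\omega_t(r_j)\le14R\,u_j\,d\,\omega_t(r_j).$$
If $r_j\in\{0,1\}$, then $\nu_t(r_j)=|x_t(r_j)|\le\min(2,7u_j)$, so $\nu_t(r_j)^2\le14u_j$. Hence
$$u\kappa_t^2\le3\sum_j\nu_t(r_j)^2/u_j\lesssim M_t(v).$$

**Step 3: events of one class.** Fix $\delta$, a type with node $v$, and a power of two $k$. Call round $t$ *marked* if it is a $\delta$-event in an episode of this type and $\kappa_t\in[k,2k)$. By (4), $\kappa_t\ge1/2$, so we may take $k\ge1/2$. Let $\tau$ be the first marked round, which is a stopping time. By Step 2 and the maximal inequality for nonnegative martingales,
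$$\Pr[\tau<\infty]\lesssim\frac{\mathbf E[M_T(v)]}{uk^2}.\tag{5}$$

Condition on the history at $\tau<\infty$, and let $V$ be the martingale of the fixed type. A *period* starts at each time $\sigma\ge\tau$ at which the lazy copy indexed by $\delta$ is set or reset in an episode of this type. It ends at the next time $\sigma'$ at which that copy is set or reset, or at $T$ if there is none. The endpoints are stopping times, and distinct periods overlap only at endpoints. Also $\|V_\sigma\|_\infty\le7$.

Call a period *large* if $\|V_{\sigma'}-V_\sigma\|_\infty>\delta$. If $\delta<1/2$, every marked round after $\tau$ ends a large period. If $\delta=1/2$, every marked round but the last starts one. So the number of marked rounds is at most one more than the number of large periods.

Define $H(V)=\sum_{i=1}^6H_0(V_i)$, where $H_0(y)=y^2$ for $|y|\le8$ and $H_0(y)=16|y|-64$ otherwise. Then $H$ is convex, and $0\le H(V)\le16\|V\|_1$. The quantity
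$$H(V_{\sigma'})-H(V_\sigma)-\nabla H(V_\sigma)\cdot(V_{\sigma'}-V_\sigma)$$
is nonnegative on every period, and is at least $\delta^2$ on a large one. Its linear term has mean zero by optional stopping. Between periods, the submartingale $H(V_t)$ has nonnegative expected increments. Therefore
$$\delta^2\,\mathbf E_\tau[\#\text{ large periods}]\le16\,\mathbf E_\tau\|V_T\|_1\le16(\kappa_\tau+21)\lesssim k.\tag{6}$$
The second inequality holds because $|X_{T,j}|\le\nu_T(r_j)/u_j$, and each $Y_{t,j}$ is a nonnegative martingale with $Y_{\tau,j}\le7$.

Every marked round has $u\kappa_t\le2uk$. By (5) and (6), the marked rounds contribute to $A_\delta$ at most a constant times
$$uk\cdot\frac{\mathbf E[M_T(v)]}{uk^2}\cdot k=\mathbf E[M_T(v)].$$

**Step 4: summing.** Each node has $O(L^3)$ types. Since $\kappa_t\lesssim1/\rho$, there are $O(L)$ values of $k$. Step 1 now gives $A_\delta\lesssim L^6$. ∎

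## C Missing Proofs in Section 4

Both proofs construct a distribution over $(\epsilon,\alpha)$-calibrated sequences. Averaging then gives a fixed sequence. For a nonempty interval $I$, write $\iota=|I|/T$. The hypothesis $T\ge400\epsilon^{-2\gamma}$ implies
$$\epsilon h^2T\ge400,\qquad \epsilon T^{1-\alpha}\ge20,\qquad\text{and hence}\qquad 1/T\le\epsilon\iota^\alpha/20.\tag{7}$$

To fill a block with states *of mean $y$*, draw an independent uniform $U\in[0,1)$, and let the $i$-th state be $\lfloor U+iy\rfloor-\lfloor U+(i-1)y\rfloor$. Each state has expectation $y$. Any $n$ consecutive states sum to within 1 of $ny$, and to exactly $ny$ when this is an integer.

### C.1 Proof of Theorem 4.1

Let $N=\lceil h^{-2}\rceil\le2h^{-2}$. Let $n$ be the largest even integer that is at most $T/N$, so that $n\ge T/(2N)$. Put $\sigma=\lfloor n\sqrt\epsilon/12\rfloor/n$. By (7), $n\sqrt\epsilon\ge100$, so $\sqrt\epsilon/24\le\sigma\le\sqrt\epsilon/12$.

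Draw independent uniform signs $\xi_1,\dots,\xi_N$, and set $\xi_0=0$. Block $i$ has $n$ rounds, prediction $\frac12+\sigma\xi_{i-1}$, and states of mean $\frac12+\sigma\xi_i$. Any remaining rounds form a final block with prediction and mean $\frac12$.

**The promise.** Fix $I$ and $\varphi$. Replacing each state by its block mean changes $\sum_{t\in I}\varphi(q_t)z_t$ by at most 3, because the first $N$ blocks have exact totals. Replacing $\varphi(q_t)$ by $\varphi(1/2)$ then changes it by at most $2\sigma^2|I|$.

The remaining terms $\sigma(\xi_i-\xi_{i-1})$ telescope over whole blocks. Their sum is therefore at most $6\sigma\min(n,|I|)\le6\sigma n^{1-\alpha}|I|^\alpha$ in absolute value. Since $(n/T)^{1-\alpha}\le h^{2-2\alpha}=\sqrt\epsilon$,
$$\mathrm{smCal}_I\le3/T+\epsilon\iota/72+\epsilon\iota^\alpha/2\le\epsilon\iota^\alpha.$$

**The loss.** Take the proper rule $S(p,\theta)=\mathbb I\big[\theta=\mathbb I[p>1/2]\big]$. Given $q_1,\dots,q_t$, the state $\theta_t$ is uniform. So the algorithm's expected average score is $1/2$. The best fixed action scores $\frac12+\frac1T|\sum_t(\theta_t-\frac12)|$.

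The final block adds an independent term of mean zero to this sum, which we may drop by Jensen's inequality. Khintchine's inequality then gives
$$\mathbf E[\mathrm{CDL}]\ge\frac{\sigma n}T\,\mathbf E\Big|\sum_{i=1}^N\xi_i\Big|\ge\frac{\sigma}{2\sqrt{2N}}\ge\frac{h\sqrt\epsilon}{96}=\frac{\epsilon^\gamma}{96}.\qquad∎$$

### C.2 Proof of Theorem 4.2

Set
$$N=\lceil\epsilon^{-2/(5-4\alpha)}\rceil,\qquad J=\lceil2\sqrt N\rceil,\qquad\Delta=N^{\alpha-1}/12,\qquad\zeta=\Delta/\sqrt N.$$
Then $J\le3\sqrt N$, $J\Delta\le1/4$ and $N^{2\alpha-5/2}\le\epsilon$. By (7), $N\le2h^{-2}\le\epsilon T/200$. Split time into $N$ blocks whose lengths differ by at most one.

Let $W_i$ be a simple random walk from 0, stopped at $\pm J$. Let $\eta$ be an independent uniform sign. Call block $i$ *live* if $|W_i|<J$. Block $i$ has prediction $y_i=\frac12+\Delta W_i$. Its states have mean $y_i+\eta\zeta(-1)^i$ if it is live, and mean $y_i$ otherwise. By Kolmogorov's inequality, all blocks are live with probability at least $3/4$.

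**The promise.** An interval $I$ meets at most $2+2N\iota$ blocks. Replacing states by means costs at most 1 per block. Pair off consecutive live blocks contained in $I$. A pair whose first block has length $n$ contributes at most $\zeta(\Delta n+1)$.

At most three live blocks or parts of blocks remain, and they contribute at most $\zeta\min(|I|,6T/N)$. Thus
$$\mathrm{smCal}_I\le\frac4T+\Big(\frac{4N}T+\zeta\Delta\Big)\iota+6\zeta N^{\alpha-1}\iota^\alpha\le\Big(\frac15+\frac1{50}+\frac1{144}+\frac12\Big)\epsilon\iota^\alpha\le\epsilon\iota^\alpha.$$

**The loss.** For any $f:[0,1]\to[-1,1]$, even one that depends on the whole sequence,
$$\mathrm{ECE}\ge\frac1T\sum_tf(p_t)(\theta_t-p_t).$$
The outputs and the walk are jointly independent of $\eta$ and of the shifts $U$. So for the two tests below, we may replace each state by its block mean when taking expectations. Let $\beta$ be the expected fraction of rounds that are live and have $|p_t-q_t|\ge\Delta/2$.

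First take $f(p)=(y_N-\bar p)/(2J\Delta)$, where $\bar p$ is $p$ clipped to $[\frac12-J\Delta,\frac12+J\Delta]$. The term in $\eta$ has mean zero, and $y_i$ is a martingale. Hence
$$\mathbf E[f(p_t)(\theta_t-p_t)]=\frac{\mathbf E[(q_t-\bar p_t)(q_t-p_t)]}{2J\Delta}\ge\frac{\mathbf E[(q_t-\bar p_t)^2]}{2J\Delta}.$$
A live prediction is at distance at least $\Delta$ from both clipping endpoints. So every round counted by $\beta$ has $|q_t-\bar p_t|\ge\Delta/2$, and
$$\mathbf E[\mathrm{ECE}]\ge\beta\Delta/(8J)\ge\beta\zeta/24.$$

Next take $f(p)=\eta(-1)^{k(p)}$, where $k(p)$ is an integer nearest to $(p-\frac12)/\Delta$. Average over $\eta$. A round that is not live contributes zero. A live round in block $i$ contributes $\zeta(-1)^{k(p_t)+i}$. This equals $\zeta$ when $|p_t-q_t|<\Delta/2$, because then $k(p_t)=W_i\equiv i\pmod 2$. Hence
$$\mathbf E[\mathrm{ECE}]\ge\zeta(3/4-2\beta).$$

Use the first bound if $\beta\ge1/4$ and the second otherwise. In both cases, $\mathbf E[\mathrm{ECE}]\ge\zeta/96\gtrsim\epsilon^{(3-2\alpha)/(5-4\alpha)}$. ∎
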